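# The Learning Curve of Muon on Transformers for Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon drives the attention matrix of a one-layer Transformer to the maximum spectral margin. This does not determine what the trained model predicts, because the maximizer need not be unique. In this paper, we identify the solution on random data and derive its learning curve. Each of $Q$ query tokens ranks $k$ key tokens according to an arbitrary teacher head of bounded dimension, and the model is trained on $N$ independent noiseless contexts. For $Q\le k^{1/3}/\log^3k$ and $k\ll N\ll kQ$, we prove that every nearly optimal solution is asymptotically the Euclidean hard margin solution minus its own expectation. As a result, Muon's test accuracy is at chance for $N\ll k$, **tends to zero** for $k\ll N\ll kQ$, and tends to one for $N\gg kQ$. In the middle range Muon orders the candidates of a fresh context exactly backwards, while the nuclear norm solution has accuracy tending to one. For a common ranking, we compute the limiting law of the attention scores at the transition $N\asymp k$. These conclusions hold after polynomially many iterations. On pairwise data, in a narrower range of sample sizes, the reversal holds at every iteration.

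## 1 Introduction

The attention layers of a Transformer (Vaswani et al., 2017) decide which tokens of a context are used for prediction. A training set may contain only a small fraction of the possible pairs of a query and a key. The scores of the remaining pairs are set by the implicit bias of the optimizer.

Muon (Jordan et al., 2024) is now used to train large language models (Liu et al., 2025). In its idealized form, it performs the updates
$$M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad W_{t+1}=W_t-\eta_tD_t,\tag{1}$$
where $D_t$ is the compact polar factor of $M_t$.

S. Wu et al. (2026) study (1) for a one-layer Transformer whose output layer is trained first and then frozen. They prove that the normalized spectral margin of the attention matrix converges to its maximum. They also cover unseen contexts whose comparisons follow by transitivity from training comparisons with the same query. Every separating matrix orders such comparisons correctly, so they do not distinguish Muon from other optimizers. The difference is that the spectral norm couples the queries, whereas the Frobenius norm treats them separately. This leads to the question:

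<p align="center"><i>What does Muon predict on a fresh context, and how does its accuracy depend on the sample size?</i></p>

We answer it in the same architecture, with training and test contexts drawn from the same distribution.

**Contributions.**

- We identify the spectral maximum margin solution on random data. If $Z$ is the Euclidean solution, then every nearly optimal spectral solution is $Z-\mathbb EZ$, up to an error that is small compared with $\mathbb EZ$. Muon keeps the sampling noise and removes the signal.
- We derive the learning curve. Test accuracy falls from chance to zero at the scale $N\asymp k$ and rises to one at the scale $N\asymp kQ$. The task itself becomes learnable at the first of these scales.
- We prove that Muon reaches such a solution in polynomially many iterations. For pairwise data we also control the whole trajectory, which shows that early stopping does not remove the effect.

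## 2 Preliminaries

**Notations.** We write $\|\cdot\|_{S_p}$ for the Schatten norm and $p'$ for the conjugate exponent. The cases $p=\infty,2,1$ are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Limits are taken as $k\to\infty$. The quantities $Q$ and $N$ and the rankings may depend on $k$, while $b$ and $\beta\in[0,1)$ are fixed. The letter $C$ denotes constants that depend only on fixed parameters. For a random quantity, an $o(\cdot)$ bound holds on an event of probability $1-o(1)$, uniformly over the matrices or iterates under discussion.

**Next-token prediction.** The vocabulary $\mathcal V$ is the disjoint union of a set $\mathcal K$ of $k$ keys and a set $\mathcal Q$ of $Q\le k$ queries. Its $K=k+Q$ embeddings are orthonormal. Each query $q$ has a ranking, which is a bijection $\pi_q:\mathcal K\to[k]$.

A context consists of $b\ge2$ distinct uniformly random keys, called candidates, followed by an independent uniformly random query $q$. Its correct token $c$ is the candidate with the largest value of $\pi_q$. Its next token is $h(c)$, for a fixed bijection $h$ of $\mathcal V$. The training set consists of $N$ independent contexts. Unlike S. Wu et al. (2026), we do not require it to be closed under taking prefixes.

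**Architecture.** The score of token $x$ under query $q$ is $W[x,q]=x^\top Wq$. The attention weights are the softmax of the scores over all positions, including that of the query. Let $a_v$ be the total weight of token $v$. The output layer is the one produced by the preprocessing phase of S. Wu et al. (2026, Theorem 1). Up to a common shift, it gives $h(v)$ the logit $\Delta a_v$, where $\Delta>0$ is the sum of the preprocessing step sizes.

**Loss.** The training loss $\mathcal L(W)$ is the average over the training contexts of the cross entropy
$$\ell=\log\sum_{v\in\mathcal V}e^{\Delta a_v}-\Delta a_c .$$
The test accuracy $\operatorname{Acc}(W)$ is the probability that the correct token of a fresh context has the largest score among the candidates, with ties broken uniformly. Chance level is $1/b$. Let $\operatorname{Rev}(W)$ be the probability that the scores put all $b$ candidates in exactly the opposite order to $\pi_q$. Then $\operatorname{Acc}\le1-\operatorname{Rev}$.

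**Algorithm.** We run (1) from $W_0=M_{-1}=0$ and put $S_t=\sum_{j<t}\eta_j$. For $1\le p<\infty$, Schatten $p$ descent takes $D_t$ to maximize $\langle M_t,D\rangle$ subject to $\|D\|_{S_p}\le1$, with $D_t=0$ if $M_t=0$. The case $p=\infty$ means Muon. All updates lie in the span of the matrices $xq^\top$, so we regard $W$ as an element of $\mathbb R^{\mathcal V\times\mathcal Q}$. Its key rows form the block $W_{\mathcal K}$.

The margin $\rho(W)$ is the minimum of $W[c,q]-W[x,q]$ over all training contexts and all their tokens $x\ne c$. Put
$$R_p=\min\{\|W\|_{S_p}:\rho(W)\ge1\},\qquad \gamma_p=1/R_p,$$
and define the set of nearly optimal solutions
$$\mathcal W_p=\{W:\rho(W)\ge1,\ \|W\|_{S_p}\le(1+2/K)R_p\}.$$

## 3 Main Results

We first state two assumptions. We then bound the training time, identify the solution, and derive the learning curve. The last result concerns the whole trajectory.

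**Assumption 1.** *There are $J=o(N/k)$ rankings such that each $\pi_q$ disagrees with one of them, denoted $\tilde\pi_q$, on $o(k^2)$ pairs of keys, uniformly in $q$.*

Assumption 1 says that the queries share structure, and it forces $N/k\to\infty$. Once $N/k\to\infty$, it holds for **every teacher head of fixed dimension** $d_0$, meaning that $\pi_q$ sorts the keys by distinct values $\langle u_x,v_q\rangle$ with $u_x,v_q\in\mathbb R^{d_0}$. Indeed, the sets $\{(x,y):\langle u_x-u_y,v\rangle>0\}$ have VC dimension at most $d_0$. By Haussler (1995), $C\epsilon^{-d_0}$ of the rankings approximate all of them up to $\epsilon k^2$ pairs, and we let $\epsilon\to0$ slowly.

**Assumption 2.** *The sample size satisfies $\sqrt{kQ^3}\,\log^4k\le N=o(kQ)$.*

For $Q\le k^{1/3}/\log^3k$, the lower bound already follows from Assumption 1. The range is nonempty whenever $Q=o(k/\log^8k)$.

### 3.1 Optimization: Maximum Margin in Polynomial Time

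The first theorem does not use the random model, and any token may serve as a query.

**Theorem 1.** *Consider $N$ contexts of length at most $L$, each containing its correct token at least as often as any other token. Let $1\le p\le\infty$ and $0<\epsilon<1$, and suppose that $\gamma=\gamma_p\in(0,\infty)$. If*
$$\Delta\ge\frac{3LN\log K}{\gamma},\qquad 0<\eta_j\le\frac{\epsilon\gamma(1-\beta)}{600L\Delta}\ \text{ for all }j,\qquad S_t\ge\frac{20L(\Delta+\log(1/\epsilon))}{\epsilon\gamma},$$
*then Schatten $p$ descent satisfies $\rho(W_t)\ge(1-\epsilon)\gamma S_t\ge(1-\epsilon)\gamma\|W_t\|_{S_p}$.*

The admissible step size in S. Wu et al. (2026) is exponentially small in $\Delta$. Here all requirements are polynomial, because replacing each column of a separator by its ranks shows that $\gamma_p\ge K^{-5/2}$.

We call $W_t$ **trained** if the conditions hold with $\epsilon=1/K$. In the random model, for large $k$, it suffices that $\Delta\ge NK^3$, $\eta_j\le1/(K^4\Delta)$ and $S_t\ge K^4\Delta$. A trained iterate then predicts every training label correctly and satisfies $W_t/\rho(W_t)\in\mathcal W_p$.

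### 3.2 Implicit Bias: The Centered Euclidean Solution

Let $Z\in\mathbb R^{\mathcal K\times\mathcal Q}$ be the matrix of least Frobenius norm that puts the correct token at least one above every other candidate in each training context. It vanishes on pairs $(x,q)$ that never occur together. Put $\delta=N/(kQ)$ and
$$\phi(j)=b\binom{j-1}{b-1}\Big/\binom{k-1}{b-1}-1,\qquad \Phi[x,q]=\delta\,\phi(\pi_q(x)).$$
Uniformly in $j$, we have $\phi(j)=b(j/k)^{b-1}-1+o(1)$. Thus $\Phi$ encodes the true rankings.

**Theorem 2.** *Under Assumptions 1 and 2, $\|\mathbb EZ-\Phi\|_F=o(\|\Phi\|_F)$, and every $W\in\mathcal W_\infty$ satisfies*
$$\|W_{\mathcal K}-(Z-\Phi)\|_F=o(\|\Phi\|_F).$$

The correction $\Phi$ is only of order $\sqrt\delta$ relative to $Z$, so the cosine similarity of $W_{\mathcal K}$ and $Z$ tends to one. The correction nevertheless decides almost every test prediction, because $Z$ vanishes on almost every pair.

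### 3.3 Prediction: The Learning Curve

**Theorem 3.** *Let $W_t$ be a trained Muon iterate.*

**(i) Chance.** *If $N=o(k)$, then $\operatorname{Acc}(W_t)=1/b+o(1)$.*

**(ii) Transition.** *Suppose that all queries have the same ranking $\pi$, that $N/k\to\nu\in(0,\infty)$, and that $Q\to\infty$ with $Q\le k^{1/5}$. Put $\kappa=b(b-1)/(2b-1)$. Over the training set and a fresh context $(x_1,\dots,x_b,q)$, the $b$ pairs*
$$\Big(\frac{\pi(x_i)}k,\ \frac{Q\,W_t[x_i,q]}{\rho(W_t)}\Big)$$
*converge jointly in law to independent copies of*
$$\Big(U,\ -\Big(1-\frac1{\sqrt{1+\kappa\nu}}\Big)\frac{(b-1)N_+-N_-}{b}\Big).$$
*Here $U$ is uniform on $[0,1]$. Given $U$, the variables $N_+$ and $N_-$ are independent and Poisson with means $b\nu U^{b-1}$ and $b\nu(1-U^{b-1})$.*

**(iii) Reversal.** *Under Assumptions 1 and 2, $\operatorname{Rev}(W_t)=1-o(1)$, and hence $\operatorname{Acc}(W_t)=o(1)$. The same holds for every $W\in\mathcal W_\infty$.*

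**(iv) Recovery.** *If $N/(kQ)\to\infty$, then $\operatorname{Acc}(W_t)=1-o(1)$.*

In (ii), the correlation of the limiting score with the true score $bU^{b-1}-1$ is
$$-\sqrt{\frac{\kappa\nu}{1+\kappa\nu}} .$$
It decreases from $0$ to $-1$ as data are added.

The failure in (iii) is due to the optimizer, since another norm learns the task from the same samples.

**Theorem 4.** *Under Assumptions 1 and 2, every iterate of Schatten $2$ descent has accuracy $1/b+o(1)$. Every $W\in\mathcal W_1$, and hence every trained iterate of Schatten $1$ descent, has accuracy $1-o(1)$.*

For any teacher head of fixed dimension and $Q\le k^{1/3}/\log^3k$, the limiting accuracies are therefore as follows. The proofs of Theorem 3(i) and (iv) apply to all three rows.

| Norm | $N\ll k$ | $k\ll N\ll kQ$ | $N\gg kQ$ |
|---|---|---|---|
| Spectral (Muon) | $1/b$ | $\mathbf 0$ | $1$ |
| Frobenius | $1/b$ | $1/b$ | $1$ |
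| Nuclear | $1/b$ | $1$ | $1$ |

**Remark 1.** *Write $W=(W^{\rm k})^\top W^{\rm q}$ with head dimension at least $Q$. Over all factorizations, the minimum of $\max\{\|W^{\rm k}\|_{\rm op},\|W^{\rm q}\|_{\rm op}\}^2$ is $\|W\|_{\rm op}$, and the minimum of $(\|W^{\rm k}\|_F^2+\|W^{\rm q}\|_F^2)/2$ is $\|W\|_*$. Under Assumptions 1 and 2, every global margin maximizer of the factorized model thus has accuracy $o(1)$ in Muon's norm and $1-o(1)$ in the Euclidean norm.*

### 3.4 Trajectory: Reversal at Every Iteration

Theorem 3 concerns late iterates, long preprocessing and equally likely queries. None of these is needed in the following **pairwise model**. Take $b=2$ and mask the position of the query, so that attention and margins involve only the two candidates. Query $q$ has a prescribed number $m_q$ of contexts, within a fixed factor of $N/Q$. These contexts are uniformly random disjoint pairs, drawn independently across queries. The loss of each query may carry an arbitrary positive weight.

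**Theorem 5.** *In the pairwise model, suppose that Assumption 1 holds and that $(N/k+\log k)^6\le Q\le k^{1/4}$. Fix any $\Delta>0$, and run Muon with any step sizes $0<\eta_t\le1$. With probability $1-o(1)$, simultaneously for all $t\ge1$,*
$$\rho(W_t)>0\qquad\text{and}\qquad\operatorname{Rev}(W_t)=1-o(1).$$

Here Muon fits the training set in one step, and every stopping time $t\ge1$ has test accuracy $o(1)$.

## 4 Related Work

**Transformers and NTP.** Tarzanagh et al. (2023) connect attention to a hard margin problem. Its norm is Frobenius for the combined matrix and nuclear for separate key and query matrices. Y. Li et al. (2024) describe the token orders that gradient descent learns for each query. Huang et al. (2024) and S. Wu et al. (2026) analyze two phase training for normalized gradient descent and Muon, respectively. We use the architecture and loss identities of the latter paper.

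**Muon.** Fan et al. (2025) prove spectral margin maximization for linear classifiers, and Gronich and Vardi (2026) treat homogeneous networks. Y. Wu et al. (2026) show that, for linear classifiers, a fixed number of stabilized Newton–Schulz iterations eventually gives a Frobenius bias. Muon has provable advantages on imbalanced data and in associative memories (Vasudeva et al., 2025; B. Li et al., 2026; Kim et al., 2026). Two papers are closest to our question. Dragutinović et al. (2026) show that Muon loses the simplicity bias of gradient descent, and their experiments find that it misses structure shared across tasks. Braun et al. (2026) point out that nonuniqueness keeps the spectral margin from determining generalization, and compare spectral and ordinary gradient descent on matrix-valued data.

**Maximum Margin Theory.** The nuclear norm is a classical way to share information across tasks (Srebro and Shraibman, 2005; Argyriou et al., 2008). Our proof of Theorem 4 follows this line, including the use of Latała's inequality by Shamir and Shalev-Shwartz (2014). Davis et al. (1982) describe the completions of a missing block that minimize the operator norm, and their central solution also carries a minus sign. Wilson et al. (2017) construct data on which adaptive methods are near chance. Kowalczyk and Chapelle (2005) study accuracy below chance, called anti-learning, as a property of special datasets.

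*In comparison,* we characterize all nearly optimal spectral solutions on independent random data and locate the sample sizes at which their behavior changes. The accuracy is zero on a task that another norm learns from the same samples.

## 5 Conclusion and Future Work

Structure shared across queries creates a few large singular values in the Euclidean solution. Muon removes them by writing the opposite structure into the entries that the data leave free. This reverses the token order throughout the range in which prediction depends on sharing across queries.

The results are asymptotic. They use exact polar factors, orthonormal embeddings, uniformly drawn keys and a frozen output layer. Remark 1 concerns global margin maximizers and does not describe the factorized dynamics. Those dynamics, the second transition $N\asymp kQ$, and the case $Q\asymp k$ remain open.

## A Proofs of the main results

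Throughout, $m=N/Q=\delta k$ and $\Lambda=\log k$. Besides textbook facts, we use three inequalities with universal constants.

**(T1)** (Efron–Stein; Boucheron et al., 2005.) Let $f$ be a function of independent variables $X=(X_i)$, and let $f^{(i)}$ be its value after resampling $X_i$. Put $V=\sum_i\mathbb E[(f-f^{(i)})^2\mid X]$. Then $\operatorname{Var}f\le\mathbb EV$ and $\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb EV^2$.

**(T2)** (Tropp, 2016.) Independent positive semidefinite $d\times d$ matrices $B_i$ satisfy
$$\mathbb E\Big\|\sum B_i\Big\|_{\rm op}\le2\Big\|\sum\mathbb EB_i\Big\|_{\rm op}+C\log(2d)\,\mathbb E\max_i\|B_i\|_{\rm op}.$$

**(T3)** (Latała, 2005.) A matrix with independent centered entries $B_{ij}$ satisfies
$$\mathbb E\|B\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EB_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EB_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EB_{ij}^4\Big)^{1/4}\Big].$$

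### A.1 Optimization: proof of Theorem 1

We follow the descent argument of Fan et al. (2025) and S. Wu et al. (2026). Measuring every error against the quantity $H$ below removes the exponential constants. Since $L\ge2$ and $\gamma\le\sqrt2$, we have $\Delta\ge4N\log K\ge1$.

**Gradient identities.** For one context, put $s=1-a_c$, $P=\operatorname{softmax}(\Delta a)$ and $A_x=(e_c-e_x)e_q^\top$. The chain rule gives
$$-\nabla\ell=\sum_{x\ne c}\omega_xA_x,\qquad\omega_x=\Delta a_x\sum_{v\ne c}P_v\,(\mathbf 1_{v=x}+a_c-a_v).\tag{A.1}$$
Let $H=\Delta\sum_{x\ne c}a_x(P_x+1-P_c)$, the derivative of $\ell$ at $a$ in the direction $a-e_c$. Let $\ell^\star$ be the value of $\ell$ at $a=e_c$. Then
$$\sum_{x\ne c}\omega_x=a_cH,\qquad\Delta s(1-P_c)\le H,\qquad e^{-\Delta}s\le\ell-\ell^\star\le H.\tag{A.2}$$
The last two bounds follow from convexity in $a$, since the directional derivative at $e_c$ is $K\Delta s/(e^\Delta+K-1)$. Write $E_t=\mathcal L(W_t)-\ell^\star$, and let $\bar H$ be the average of $H$ over the contexts.

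**Momentum and curvature.** Suppose that $\|W'-W\|_{S_p}\le d$. Each $a_x$ changes by a factor within $e^{\pm2d}$ and by at most $d/2$ in absolute value. Each $P_v$ therefore changes by a factor within $e^{\pm\Delta d}$. The parenthesis in (A.1) is bounded by $2$ and changes by at most $d$. Using (A.2) and $\|A_x\|_{S_{p'}}=\sqrt2$, we get
$$\|\nabla\mathcal L(W')-\nabla\mathcal L(W)\|_{S_{p'}}\le5(e^{3\Delta d}-1)\bar H(W).\tag{A.3}$$

Put $u=\epsilon\gamma(1-\beta)/(200L)$, so that $3\Delta\eta_j\le u\le(1-\beta)/4$. The matrix $M_t/(1-\beta^{t+1})$ averages $\nabla\mathcal L(W_{t-j})$ over a geometric variable $j$ conditioned on $j\le t$. By (A.3), its distance from $\nabla\mathcal L(W_t)$ is at most
$$5\Big(\frac{1-\beta}{1-\beta e^u}-1\Big)\bar H(W_t)\le\frac{20u}{1-\beta}\bar H(W_t).$$
Hence $\langle\nabla\mathcal L(W_t),D_t\rangle$ is within twice this amount of the dual norm of the gradient. By (A.3) again, the Taylor remainder is at most $10u\eta_t\bar H(W_t)$. Therefore
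$$E_{t+1}\le E_t-\eta_t\Big(\|\nabla\mathcal L(W_t)\|_{S_{p'}}-\frac{\epsilon\gamma}{4L}\bar H(W_t)\Big).\tag{A.4}$$

**Loss decrease.** Choose $V^\star$ of unit norm with $\gamma\le\langle V^\star,A_x\rangle\le\sqrt2$ for every training constraint. Suppose that $\mathcal L(W)\le\log K$. Every context then has
$$a_v-a_c\le\ell/\Delta\le\tau:=\gamma/(3L)\quad\text{for all }v.$$
Thus $a_c\ge1/L-\tau$, and the negative parts of the $\omega_x$ sum to at most $\tau H$. It follows that
$$\langle-\nabla\ell,V^\star\rangle\ge\gamma a_cH-(\sqrt2-\gamma)\tau H\ge\frac{\gamma H}{2L}.$$
The count assumption gives $\mathcal L(0)\le\log K$. By (A.4), $\bar H(W_t)\ge E_t$ and induction, $E_{t+1}\le(1-\gamma\eta_t/(4L))E_t$ for all $t$.

**Margin growth.** Put $\Delta'=\Delta+\log(1/\epsilon)$, and let $t_1$ be the first time at which $E_{t_1}\le\epsilon e^{-\Delta}/(4N)$. The last recurrence gives $\gamma S_{t_1}\le9L\Delta'$, so $t_1\le t$.

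From $t_1$ on, (A.2) gives $s\le\epsilon/4$ in every context. All $\omega_x$ are then nonnegative, and the dual norm of the gradient is at least $(1-\epsilon/4)\gamma\bar H$. By (A.4), every context satisfies, at time $t$,
$$s\le Ne^\Delta E_t\le\tfrac14e^{-(1-\epsilon/2)\gamma(S_t-S_{t_1})}.$$
Since $e^{-\langle W_t,A_x\rangle}\le La_x/a_c\le4Ls/3$, we obtain
$$\rho(W_t)\ge(1-\epsilon/2)\gamma S_t-10L\Delta'\ge(1-\epsilon)\gamma S_t.$$
Finally, $\|W_t\|_{S_p}\le S_t$. ∎

### A.2 Implicit bias: proof of Theorem 2

**Proof overview.** We fill the unused coordinates of each column of $Z$ so that its expectation becomes zero. The filled columns are nearly orthogonal, which bounds $R_\infty$. This bound leaves a nearly optimal matrix just enough Frobenius norm to cancel $\Phi$, and its small spectral norm forces it to do so.

#### A single query

Here we assume only that $m\ge1$ and $\delta\to0$. Consider $n\le2m$ independent contexts with a fixed query of ranking $\pi$. Their candidate sets $X_1,\dots,X_n$ are the edges of a hypergraph on $\mathcal K$. Let $s(x)$ be the number of edges in the component of $x$, and put $\Omega=\{x:s(x)\ge1\}$.

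Let $z\in\mathbb R^{\mathcal K}$ be the shortest vector that separates the candidates with margin one, and put $g=\sum_i(e_{c_i}-\mathbf 1_{X_i}/b)$. By the definition of $\phi$, we have $\mathbb Eg_x=(n/k)\phi(\pi(x))$.

**Lemma A.1.** *The following hold uniformly in $x$.*

1. *$\mathbb P\{s(x)\ge j\}\le(C\delta)^j$ for $j\ge1$.*
2. *$\|z_U\|_2^2\le|U|^3$ for every union $U$ of components, and $z_x=g_x$ if $s(x)\le1$.*
3. *For $1\le j\le4$, we have $\mathbb E|z_x|^j\le C\delta$ and $\mathbb E[(|z_x|+|g_x|)^j\mathbf 1_{s(x)\ge2}]\le C\delta^2$.*

*In particular, $\mathbb Ez_x=(n/k)\phi(\pi(x))+O(\delta^2)$ and $\mathbb E\|z\|_2^2=(1-1/b)n+O(m\delta)$.*

*Proof.* Explore the component of $x$ one vertex at a time, revealing the new edges through that vertex. Unrevealed edges are independent and uniform among the $b$-sets that avoid the processed vertices, of which there are at most $k/2$. Each such edge contains the next vertex with probability at most $2b/k$. If $s(x)\ge j$, then $j$ edges are found within $bj$ steps. This has probability at most $\binom{bjn}{j}(2b/k)^j\le(C\delta)^j$.

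The minimization defining $z$ splits over the components. On a component $U$, the relative ranks $1,\dots,|U|$ are feasible. The minimizer is zero on an isolated vertex and is $e_c-\mathbf 1_X/b$ on an isolated edge. This proves the second part. The third follows from the first, since $|z_x|\le(bs(x))^{3/2}$ and $|g_x|\le s(x)$. ∎

Define the filled vector
$$y_x=\begin{cases}z_x,&x\in\Omega,\\-\mathbb Ez_x/\mathbb P\{x\notin\Omega\},&x\notin\Omega.\end{cases}$$
It satisfies the same constraints as $z$, and $\mathbb Ey=0$. Its new entries are $O(\delta)$, so $\|y_U\|_2^2\le|U|^3$ as well.

**Lemma A.2.** *For every fixed $u\in\mathbb R^{\mathcal K}$,*
$$\operatorname{Var}\langle u,z\rangle+\mathbb E\langle u,y\rangle^2\le C\Lambda^4\delta\|u\|_2^2,\qquad\mathbb E\langle u,y\rangle^4\le C\Lambda^8\big(\delta^2\|u\|_2^4+\delta\|u\|_4^4\big).$$
*Moreover, $\operatorname{Var}\|z\|_2^2\le C\Lambda^6m\delta$, and $\mathbb E\|z\|_2^2$ changes by at most $C\Lambda^3$ when $n$ increases by one.*

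*Proof.* Outside an event of probability $k^{-\omega(1)}$, every $s(x)$ is at most $\Lambda$. For unit $u$ all quantities are polynomially bounded in $k$, so that event contributes negligibly.

Resample $X_i$ as $X_i'$, and let $U_i$ be the union of the original components that meet $X_i\cup X_i'$. It is a union of components before and after the change, and $|U_i|\le C\Lambda$. The vectors $y$ and $z$ change only on $U_i$. The squared change of either linear form is thus at most $C\Lambda^3\sum_{x\in U_i}u_x^2$.

A key $x$ lies in $U_i$ only if its component contains $X_i$ or meets $X_i'$. Given the original edges, the expected number of such $i$ is at most $C\Lambda(\mathbf 1_{x\in\Omega}+\delta)$. In (T1) we therefore have
$$V\le C\Lambda^4\Big(\sum_i\sum_{x\in X_i}u_x^2+\delta\|u\|_2^2\Big).$$
The terms indexed by $i$ are independent, with means $O(\|u\|_2^2/k)$ and second moments $O(\|u\|_4^4/k)$. This gives the first two bounds.

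Adding or resampling an edge changes $\|z\|_2^2$ by at most $C\Lambda^3$. Resampling leaves it unchanged unless $X_i$ or $X_i'$ meets one of the other edges, which has probability $O(\delta)$. The remaining claims follow, using (T1) for the variance. ∎

#### An upper bound on the spectral norm

Now impose Assumptions 1 and 2. They give
$$\delta\to0,\qquad m\delta\ge Q\Lambda^8,\qquad m\delta^2\ge\Lambda^8N/k\gg\Lambda^8.\tag{A.5}$$
All columns of $\Phi$ have the same squared norm $\sigma^2\asymp m\delta$. Let $\zeta\asymp m$ be the value of $\mathbb E\|z\|_2^2$ at $n=\lceil m\rceil$. By relabeling the keys, $\zeta$ does not depend on the ranking.

With probability $1-k^{-\omega(1)}$, the number of contexts of every query is within $\Lambda\sqrt m$ of $m$. We condition on such counts. The columns $z_q$ of $Z$ are then independent, and so are their filled versions $y_q$. Lemma A.1 gives
$$\mathbb EZ[x,q]=\Phi[x,q]+o(\delta)\quad\text{uniformly in }x,q.\tag{A.6}$$
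Since $Z$ is polynomially bounded, (A.6) also holds without the conditioning. This proves the first claim of Theorem 2.

**Lemma A.3.** *We have $\max_q\big|\|z_q\|_2^2-\zeta\big|=o(\sigma^2)$ and $R_\infty^2\le\zeta+(1+o(1))\sigma^2$.*

*Proof.* By Lemma A.2 and (A.5),
$$\mathbb E\max_q\big|\|z_q\|_2^2-\zeta\big|\le C\Lambda^4\sqrt m+C\sqrt{Q\Lambda^6m\delta}=o(m\delta).$$
By (A.6), $\|y_q\|_2^2\le\|z_q\|_2^2+(1+o(1))\sigma^2$. Lemmas A.1 and A.2 now give
$$\mathbb E\max_q\|y_q\|_2^2\le Cm,\qquad\mathbb E\|y_q\|_2^4\le Cm^2,\qquad\mathbb E\|y_q\|_4^4\le Cm.$$

Let $Y$ have columns $y_q$, let $\Xi$ be the off-diagonal part of $Y^\top Y$, and put $\xi=\mathbb E\|\Xi\|_{\rm op}$. We bound $\xi$ by decoupling, as in Vershynin (2012).

First put $F_q=\sum_{q'\ne q}\langle y_{q'},y_q\rangle^2$. Given $y_q$, its terms are independent, so Lemma A.2 yields
$$\mathbb E\max_qF_q\le\mathbb E\max_q\mathbb E[F_q\mid y_q]+\Big(\sum_q\mathbb E\operatorname{Var}(F_q\mid y_q)\Big)^{1/2}\le C\Lambda^4Qm\delta.$$

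For a uniformly random set $\mathcal T$ of queries, each off-diagonal position lies in $\mathcal T\times\mathcal T^c$ with probability $1/4$. Hence $\xi\le4\max_{\mathcal T}\mathbb E\|Y_{\mathcal T}^\top Y_{\mathcal T^c}\|_{\rm op}$. Given $Y_{\mathcal T}$, the vectors $v_q=Y_{\mathcal T}^\top y_q$ with $q\notin\mathcal T$ are independent and satisfy
$$\mathbb Ev_qv_q^\top\preceq C\Lambda^4\delta\|Y_{\mathcal T}\|_{\rm op}^2I,\qquad\|v_q\|_2^2\le F_q.$$
Also, $\mathbb E\|Y_{\mathcal T}\|_{\rm op}^2\le Cm+\xi$. Applying (T2) to the matrices $v_qv_q^\top$ gives
$$\xi^2\le C\Lambda^4Q\delta(m+\xi)+C\Lambda^5Qm\delta.$$
By (A.5), $\xi=o(m\delta)$. Markov's inequality then gives $\|Y\|_{\rm op}^2\le\zeta+(1+o(1))\sigma^2$.

It remains to put each correct token above the query token. Append to $Y$ the query rows $-C\Lambda^{3/2}I_Q$. When all components have at most $\Lambda$ edges, the resulting matrix has margin at least one. Its squared spectral norm exceeds that of $Y$ by $O(\Lambda^3)=o(\sigma^2)$. ∎

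#### Identification of the solution

**Lemma A.4.** *Let $X,G,\Psi,\tilde\Psi$ be matrices with $\operatorname{rank}\tilde\Psi\le J$ and $\|\tilde\Psi-\Psi\|_F=o(\|\Psi\|_F)$. Suppose that*
$$\|X-G\|_F^2\le(1+o(1))\|\Psi\|_F^2,\quad\langle G,\tilde\Psi\rangle=(1+o(1))\|\Psi\|_F^2,\quad J\|X\|_{\rm op}^2=o(\|\Psi\|_F^2).$$
*Then $\|X-G+\Psi\|_F=o(\|\Psi\|_F)$.*

*Proof.* We have $|\langle X,\tilde\Psi\rangle|\le\|X\|_{\rm op}\sqrt J\|\tilde\Psi\|_F=o(\|\Psi\|_F^2)$. Expanding the square gives $\|X-G+\tilde\Psi\|_F^2\le(1-2+1+o(1))\|\Psi\|_F^2$. ∎

*Proof of Theorem 2.* Define $\tilde\Phi$ from the rankings $\tilde\pi_q$ in the same way as $\Phi$. It has rank at most $J$. The sum $\sum_x|\pi_q(x)-\tilde\pi_q(x)|$ is at most twice the number of pairs on which the two rankings disagree. Since $\phi$ is bounded and $(C/k)$-Lipschitz, $\|\tilde\Phi-\Phi\|_F=o(\|\Phi\|_F)$.

By (A.6), $\langle Z,\tilde\Phi\rangle$ has mean $(1+o(1))\|\Phi\|_F^2$. By Lemma A.2, its variance is at most $C\Lambda^4\delta\|\Phi\|_F^2=o(\|\Phi\|_F^4)$.

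Let $W\in\mathcal W_\infty$. Since $m/K=o(\sigma^2)$, Lemma A.3 gives $\|W\|_{\rm op}^2\le\zeta+(1+o(1))\sigma^2$. The matrix $Z$ is the projection of the origin onto a convex set that contains $W_{\mathcal K}$. Hence
$$\|W_{\mathcal K}-Z\|_F^2\le\|W_{\mathcal K}\|_F^2-\|Z\|_F^2\le Q\|W\|_{\rm op}^2-\|Z\|_F^2\le(1+o(1))Q\sigma^2.$$
Finally, $\|\Phi\|_F^2=Q\sigma^2\asymp mN/k$, while $J\|W\|_{\rm op}^2\le CJm=o(mN/k)$. Lemma A.4 applies with $(X,G,\Psi)=(W_{\mathcal K},Z,\Phi)$. ∎

### A.3 Prediction: proof of Theorem 3

**Part (i).** A key that occurs in no training context has a zero row in every gradient, and therefore in every update. At most $bN=o(k)$ keys occur. With probability $1-o(1)$, all candidates of a fresh context tie at zero.

**Part (ii).** Here $\delta\sim\nu/Q\to0$ and $m\asymp k/Q$. With probability $1-k^{-\omega(1)}$, every query has at most $2m$ contexts, so Lemma A.1 applies conditionally on the counts. In this part, put
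$$\zeta=\mathbb E\|Z\|_F^2/Q=(1-1/b+o(1))m,\qquad r=\sqrt{1+\kappa\nu},\qquad T=Z\mathbf 1.$$
Let $d_x$ be the number of training contexts that contain $x$. It is binomial with bounded mean. Let $T_x^0$ be the number of contexts in which $x$ is correct, minus $d_x/b$.

Given the counts, $T_x-T_x^0$ is a sum of $Q$ independent terms whose first two absolute moments are $O(\delta^2)$. Thus $\mathbb E(T_x-T_x^0)^2=o(1)$. Also,
$$\mathbb E\|T^0\|_2^2=N\Big(1-\frac1b\Big)+\frac{N(N-1)}{k^2}\sum_j\phi(j)^2,\qquad\frac1k\sum_j\phi(j)^2\to\frac{(b-1)^2}{2b-1}.$$
Hence $\mathbb E\|T\|_2^2/Q=(r^2+o(1))\zeta$.

*A feasible matrix.* Fix $\theta\in(1-1/r,1)$. Let $Y[x,q]$ equal $Z[x,q]$ if $x$ occurs with $q$, and $-\theta T_x/Q$ otherwise. If $x$ occurs with $d_x'\le d_x$ queries, then row $x$ of $Y$ has sum $T_x(1-\theta+\theta d_x'/Q)$. Its new entries have squared norm $\theta^2T_x^2(1-d_x'/Q)/Q$. Moreover,
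$$\mathbb E[T_x^2d_x'/Q]\le2\mathbb E(T_x-T_x^0)^2+2\mathbb Ed_x^3/Q=o(1).$$

By symmetry among the queries, $\mathbb EY^\top Y$ has an eigenvalue $\lambda_1$ on $\mathbf 1$ and a single eigenvalue $\lambda_2$ on $\mathbf 1^\perp$. The row sums and the trace give
$$\lambda_1=((1-\theta)^2r^2+o(1))\zeta,\qquad\lambda_1+(Q-1)\lambda_2=Q\zeta+(\theta^2r^2+o(1))\zeta.$$
In particular, $\lambda_1<\zeta$ for large $k$.

Outside an event of probability $k^{-\omega(1)}$, all components have at most $\Lambda$ edges and all $d_x\le\Lambda$. Resampling one context then changes $O(\Lambda)$ rows of $Y$ and $Z$, each of squared norm $O(\Lambda^4)$. Applying (T1) entrywise gives
$$\mathbb E\|Y^\top Y-\mathbb EY^\top Y\|_F^2\le CN\Lambda^{10}=o((\zeta/Q)^2),$$
and the same bound holds for $Z^\top Z$.

Append the query rows as in Lemma A.3, and let $\theta\downarrow\theta_0:=1-1/r$. We find that every $W\in\mathcal W_\infty$ satisfies
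$$\|W\|_{\rm op}^2\le\zeta+((r-1)^2+o(1))\zeta/Q.$$

*Identification.* Since $\|Z\|_F^2=Q\zeta+o(\zeta)$, the projection inequality used for Theorem 2 gives $\|W_{\mathcal K}-Z\|_F^2\le((r-1)^2+o(1))\zeta$. The rank one matrix $F=T\mathbf 1^\top/Q$ satisfies
$$\langle Z,F\rangle=\|F\|_F^2=(r^2+o(1))\zeta,\qquad\langle W_{\mathcal K},F\rangle\le\|W\|_{\rm op}\|F\|_F\le(r+o(1))\zeta.$$
Therefore
$$\|W_{\mathcal K}-Z+\theta_0F\|_F^2\le\big((r-1)^2+2\theta_0(r-r^2)+\theta_0^2r^2+o(1)\big)\zeta=o(\zeta).$$

The mean squared entry of this error is $o(Q^{-2})$, and $Z$ has at most $bN=o(kQ)$ nonzero entries. On a fresh context, $QW[x_i,q]+\theta_0T^0_{x_i}\to0$ in probability.

Given the $b$ candidates, a training context contains two of them with probability $O(k^{-2})$. It contains $x_i$ with probability $b/k$, and has $x_i$ as its correct token with probability $(\phi(\pi(x_i))+1)/k$. The Poisson limit of the multinomial law gives the stated joint limit, with $N_+$ and $N_-$ counting the contexts in which a candidate is correct and incorrect.

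**Part (iii).** Let $W\in\mathcal W_\infty$. By Theorem 2 and the sparsity of $Z$, all but $o(kQ)$ pairs satisfy
$$W[x,q]/\delta=-\phi(\pi_q(x))+o(1).$$
Each pair of a fresh candidate and its query is uniformly distributed. The values of $\phi$ at the $b$ candidates converge in law to independent copies of $bU^{b-1}-1$, which has no atoms. With probability $1-o(1)$, their gaps exceed the errors, and the order is reversed. For a trained iterate, take $W=W_t/\rho(W_t)$.

**Part (iv).** The event that some wrong candidate scores at least as high as the correct one is a union of $b-1$ linear threshold conditions in $kQ$ parameters. These events form a class of VC dimension $O(kQ)$. For a trained iterate the event contains no training context, so the realizable VC bound (Blumer et al., 1989) shows that its probability is $o(1)$. ∎

### A.4 Other norms: proof of Theorem 4

For $p=2$, each update is a multiple of $M_t$. The iterates vanish on pairs that never occur together, so all fresh candidates tie with probability at least $1-b^2\delta$.

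**A separator of small nuclear norm.** Let $\epsilon\to0$ be an upper bound for $\delta$, $Jk/N$, $\Lambda^3/m$ and the fraction of pairs on which $\pi_q$ and $\tilde\pi_q$ disagree. Put $A=\epsilon^{-1/4}$. The matrix with entries $A\tilde\pi_q(x)/k$ has nuclear norm at most $A\sqrt{JkQ}=o(Q\sqrt m)$.

Call a training context *bad* if it shares a key with another context of its query, or if $\pi_q$ and $\tilde\pi_q$ disagree on two of its candidates. Call it *close* if two of its candidates have $\tilde\pi_q$-ranks less than $k/A$ apart. Add $(A+1)z_q$ on the components of bad contexts, and add $z_q$ on the remaining close contexts. All candidates are now separated with margin one.

By Lemma A.1, this correction has expected squared Frobenius norm at most $CN(A^2\epsilon+1/A)=o(N)$. Its nuclear norm is thus $o(\sqrt{QN})=o(Q\sqrt m)$. The query rows $-CA\Lambda^{3/2}I_Q$ also have nuclear norm $o(Q\sqrt m)$. With probability $1-o(1)$, the set $\mathcal W_1$ therefore lies in a nuclear norm ball of deterministic radius $R=o(Q\sqrt m)$.

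**Uniform convergence.** Let $A_{n,j}=(e_{c_n}-e_{x_{n,j}})e_{q_n}^\top$, where $x_{n,j}$ is the $j$-th wrong candidate of context $n$. The test error is at most the sum over $j<b$ of the expected ramp losses of the corresponding gaps. These losses vanish on the training set when $\rho(W)\ge1$. By symmetrization and contraction (Bartlett and Mendelson, 2002), the largest test error of such a matrix in the ball has expectation at most
$$\frac{CR}N\sum_{j<b}\mathbb E\Big\|\sum_n\varepsilon_nA_{n,j}\Big\|_{\rm op},$$
where the $\varepsilon_n$ are independent signs.

Each inner sum is a difference of two sums $\sum_n\varepsilon_ne_{x_n}e_{q_n}^\top$, in which every position has probability at most $b/(kQ)$. The expected norm of such a sum is nondecreasing in the number of terms. We may therefore replace $N$ by a Poisson variable of mean $N$, at the cost of a factor two. The entries become independent and centered, with second and fourth moments $O(\delta)$.

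By (T3) and $Q\le m$, the expected norm is at most $C(\sqrt m+N^{1/4})\le C\sqrt m$. The displayed bound is thus at most $CR\sqrt m/N=o(1)$, and Markov's inequality completes the proof. ∎

### A.5 Trajectory: proof of Theorem 5

**Proof overview.** We first describe the polar factor of any momentum matrix whose weights are nearly equal within each query. The scales of different queries may be arbitrary. We then show by induction that Muon keeps the weights nearly equal.

Put $\nu=N/k=Q\delta$ and $\bar\nu=\nu+\Lambda$. Let $G$ have the unit columns
$$g_q=(2m_q)^{-1/2}\sum_n(e_{c_n}-e_{x_n}),$$
where the sum runs over the contexts of $q$. Its mean $\Psi=\mathbb EG$ has entries $\sqrt{2m_q}\,\phi(\pi_q(x))/k$. Thus $\|\Psi e_q\|_2^2\asymp\delta$ and $\|\Psi\|_F^2\asymp\nu$. Define $\tilde\Psi$ from the rankings $\tilde\pi_q$. As before, it has rank at most $J$ and $\|\tilde\Psi-\Psi\|_F=o(\|\Psi\|_F)$.

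#### Properties of the data

For a centered function $f$ on unordered pairs of keys,
$$\sum_{e\cap e'=\emptyset}f(e)f(e')=\sum_ef(e)^2-\sum_x\Big(\sum_{e\ni x}f(e)\Big)^2\le\sum_ef(e)^2.$$
The values of $f$ on two random disjoint pairs therefore have covariance at most $\operatorname{Var}f/\binom{k-2}2$. It follows that $\operatorname{Var}\langle u,g_q\rangle\le C\|u\|_2^2/k$, and hence that $\operatorname{Var}\langle g_q,g_{q'}\rangle\le C/k$. Since $Q^2=o(k)$, Chebyshev's inequality gives
$$\|G^\top G-\mathbb EG^\top G\|_F=o(1),\qquad\langle G,\tilde\Psi\rangle=(1+o(1))\|\Psi\|_F^2.\tag{A.7}$$
By Chernoff bounds and $m\delta\ge\sqrt k$, with probability $1-o(1)$ each key occurs with at most $C\bar\nu$ queries, and any two queries share at most $Cm\delta$ keys. We fix data with all these properties.

#### A single update

**Lemma A.5.** *Let $X$ have unit columns, and suppose that $|X[x,q]-G[x,q]|\le\bar\nu^{-5/4}|G[x,q]|$ for all $x,q$. Let $D$ be the polar factor of $X\Sigma$, where $\Sigma$ is any positive diagonal matrix. Uniformly in $X$ and $\Sigma$,*
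$$\max_{x,q}|D[x,q]-X[x,q]|\le C\bar\nu^{-3/2}m^{-1/2},\qquad\|D-X+\Psi\|_F=o(\|\Psi\|_F).$$

*Proof.* Let $\Gamma=X^\top X$. Its diagonal entries equal one. Its other entries are $O(\delta)$ and differ from those of $G^\top G$ by $O(\bar\nu^{-5/4}\delta)$. Write $\Gamma=I-B+\Psi^\top\Psi$. Off the diagonal, $\mathbb EG^\top G$ agrees with $\Psi^\top\Psi$. By (A.7),
$$\operatorname{Tr}B=\|\Psi\|_F^2,\qquad\|B\|_F\le C\sqrt Q\,\delta+C\bar\nu^{-5/4}\nu+o(1)=o(1).$$
Consequently,
$$\Gamma\succeq I/2,\qquad\operatorname{Tr}\Gamma^{-1}\le\operatorname{Tr}(I-B)^{-1}\le Q+\|\Psi\|_F^2+o(1).\tag{A.8}$$

Let $S=\Sigma\Gamma\Sigma$, so that $D^\top X\Sigma=S^{1/2}$. By Jensen's inequality,
$$\langle De_q,Xe_q\rangle=\frac{(S^{1/2})_{qq}}{\Sigma_{qq}}\ge\frac{((S^{-1})_{qq})^{-1/2}}{\Sigma_{qq}}=((\Gamma^{-1})_{qq})^{-1/2}.$$
Since $2-2w^{-1/2}\le w-1$ for $w>0$, we obtain a bound that does not involve $\Sigma$:
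$$\|(D-X)e_q\|_2^2\le(\Gamma^{-1})_{qq}-1.\tag{A.9}$$

The identity $\Gamma^{-1}=2I-\Gamma+(\Gamma-I)\Gamma^{-1}(\Gamma-I)$ bounds the right side by $2\|(\Gamma-I)e_q\|_2^2\le CQ\delta^2$. The vector $(D-X)e_q$ lies in the range of $X$, so it equals $Xu$ with $\|u\|_2\le C\sqrt Q\,\delta$. The rows of $X$ have norm at most $C\sqrt{\bar\nu/m}$. Since $\sqrt{\bar\nu Q}\,\delta\le\bar\nu^{-3/2}$, the first claim follows.

Summing (A.9) and using (A.8) gives $\|D-X\|_F^2\le\|\Psi\|_F^2+o(1)$. Also, $|\langle X-G,\tilde\Psi\rangle|\le C\bar\nu^{-5/4}\nu$ and $J\|D\|_{\rm op}^2=J=o(\nu)$. Lemma A.4, applied to $D$ and $X$, proves the second claim. ∎

#### Control of the margins

By (A.2), a context with margin $\mu$ has gradient weight
$$\omega(\mu)=\Delta a(1-a)(P_x+1-P_c),\qquad a=(1+e^{-\mu})^{-1}.$$
The last factor is nonincreasing in $a$, by convexity of $\ell$. It is a positive combination of the $P_v$, so its logarithmic derivative in $a$ is at least $-2\Delta$. Hence
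$$-(1+\Delta)\le(\log\omega)'(\mu)\le-\tanh(\mu/2)\qquad(\mu\ge0).\tag{A.10}$$

*Proof of Theorem 5.* Put $v_q=\sqrt{2/m_q}$. Let $\mu_n(t)$ be the margin of context $n$, and let $d_q(t)$ be the difference between the largest and smallest margins of query $q$. We prove by induction on $t$ that, for every context $n$ of every query $q$,
$$\tfrac12\eta_jv_q\le\mu_n(j+1)-\mu_n(j)\le2\eta_jv_q\quad(j<t),\qquad d_q(t)\le\bar\nu^{-4/3}.\tag{A.11}$$
This is clear at $t=0$. Suppose that it holds up to time $t$.

Column $q$ of $-M_t$ is a positive multiple of $\sum_n\bar\omega_n(e_{c_n}-e_{x_n})$. Here $\bar\omega_n$ averages $\omega(\mu_n(t-j))$ with weights proportional to $\beta^j$. By (A.10), (A.11) and $\eta_j\le1$,
$$\bar\omega_n=(1+O(m^{-1/2}))\,\omega(\mu_n(t)),$$
and $m^{-1/2}\le\bar\nu^{-3/2}$.

Let $w$ be the root mean square of the $\bar\omega_n$ for this query. On the interval spanned by its margins, $\omega/w=1+O(\bar\nu^{-4/3})$. For large $k$, we thus have $-M_t=X\Sigma$ with $X$ and $\Sigma$ as in Lemma A.5. The first bound of that lemma gives
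$$\mu_n(t+1)=\mu_n(t)+\eta_tv_q\Big(\frac{\omega(\mu_n(t))}w+O(\bar\nu^{-3/2})\Big).$$
This proves the increment bound at $j=t$.

All margins of query $q$ are at least $v_qS_t/2$. By (A.10), the map $\mu\mapsto\mu+\eta_tv_q\omega(\mu)/w$ has derivative between $0$ and $1-\frac12\eta_tv_q\tanh(v_qS_t/4)$ on their interval. Therefore
$$d_q(t+1)\le\Big(1-\tfrac12\eta_tv_q\tanh(v_qS_t/4)\Big)d_q(t)+C_1\bar\nu^{-3/2}\eta_tv_q,$$
with $C_1$ independent of $t$.

The steps with $v_qS_t\le2$ raise $d_q$ to at most $3C_1\bar\nu^{-3/2}$. After them, the first factor is at most $1-\eta_tv_q/5$. Hence $d_q$ never exceeds $5C_1\bar\nu^{-3/2}=o(\bar\nu^{-4/3})$, which closes the induction. In particular, $\rho(W_t)>0$ for all $t\ge1$.

Finally, $W_t/S_t$ is a convex combination of polar factors covered by Lemma A.5, and each corresponding $X$ vanishes on the pairs that never occur together. Restricted to these pairs, $W_t/S_t+\Psi$ has Frobenius norm $o(\|\Psi\|_F)$, uniformly in $t\ge1$. All but $o(kQ)$ pairs therefore satisfy
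$$\frac{k\,W_t[x,q]}{\sqrt{2m_q}\,S_t}=-\phi(\pi_q(x))+o(1).$$
The argument for Theorem 3(iii) now gives $\operatorname{Rev}(W_t)=1-o(1)$. ∎
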